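\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Nb}{\overline{\mathcal N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How Far Can Undetected Attackers Move a\\ Privacy-Preserving Average Consensus?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far malicious agents can move the result of the noise-masked average consensus algorithm of Mo and Murray without raising an alarm, when each benign agent may apply any test to the messages it hears. The weights are symmetric and nonnegative, the $n$ initial states lie in a known range $[-R,R]$, and the benign agents remain connected. For every such network and every set of attackers, a linear program gives an interval of errors that does not depend on the privacy noise. A detector based on running sums confines the error of an alarm-free run to this interval, at any prescribed false alarm rate. No detectors can exclude any point of the interval as the false alarm rate tends to zero. With a fixed spectral gap, the error caused by $p$ attackers is $O(pR\log n/n)$.

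We then show that on typical regular networks even exponentially weak noise does not improve this order. Fix $d\ge3$ and $\gamma\in(0,1)$. On almost every large $d$-regular network, with weights within $n^{-3}$ of the Metropolis weights, noise of size $R\exp(-n^{1-\gamma})$ hides from every detector an attack of this order by $p$ suitably placed agents, for $p$ up to a small power of $n$. On these networks, detectors that ignore the range, such as parity-space detectors, miss errors of $\exp(n^{1-\gamma})$ times the noise level, even when the classical rank condition for detectability holds.
\end{abstract}

\section{Introduction}

In average consensus, agents compute the mean of their initial states by repeatedly averaging with their neighbors. Nobody supervises the whole computation, which leaves room for two kinds of misbehavior. A ``curious'' agent tries to read the initial states of others from their messages. A ``malicious'' agent departs from the update rule in order to change the result.

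Each threat has a well-developed linear theory. Sundaram and Hadjicostis \cite{SH} and Pasqualetti, Bicchi and Bullo \cite{PBB} treat malicious agents as unknown inputs. Without noise, an agent can detect every attack when a rank condition holds, and for generic weights this condition follows from vertex connectivity. Against curious agents, Mo and Murray \cite{MM} mask the messages with decaying noise that sums to zero, so that the exact average is still reached.

When both threats are present, an attack can hide in the noise. Liu, Ren and Mo \cite{LRM} bounded its effect through reachable sets. Sun and Mo \cite{SM} compared a parity-space residual with an exponentially decreasing threshold. Under the rank condition, they proved that a run without alarms reaches consensus, and they gave a confidence interval for the error. At a fixed false alarm rate, the length of that interval is proportional to the noise level. Trade-offs between privacy and security have also been established for interconnected systems \cite{KAP} and for decentralized learning \cite{YZL}. Other work obtains protection by changing the protocol, using two-hop reports \cite{YI}, computations on subnetworks \cite{RSTP}, or cryptographic proofs \cite{SBR}.

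For the linear algorithm itself, these results leave open how large the undetected error is when the detectors are as good as possible, and how much of it is the price of privacy. This paper addresses both questions. It differs from \cite{SM} in three respects. (1) The initial states lie in a known range $[-R,R]$; Theorem \ref{thm:free} shows what is lost without such knowledge. (2) The rank condition is replaced by the assumption that the benign agents remain connected, and all of them run detectors. (3) We prove lower bounds, valid for every test that an agent can apply to the messages it hears.

Our contributions, for symmetric nonnegative weights, are the following.
\begin{enumerate}
\item \emph{The exact error} (Theorem \ref{thm:exact}). For every network we identify an interval that contains the error of almost every alarm-free run of our detector. It depends on neither the noise level nor the false alarm rate. Each of its points can be reached against arbitrary detectors when their false alarm rate tends to zero.
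\item \emph{What determines it} (Theorems \ref{thm:crowd} and \ref{thm:size}). The algorithm discloses certain linear combinations of initial states. Let $K_i$ be the least $\ell_1$ norm of a combination that is disclosed to another agent and contains $x_i(0)$ with coefficient one. The worst error for the single attacker $i$ lies between $K_iR/n$ and $2K_iR/n$. Thus an agent can cheat by as much as the crowd in which its own state is hidden. For $p$ attackers and a fixed spectral gap, the error is $O(pR\log n/n)$.
\item \emph{Weak noise does not help} (Theorem \ref{thm:random}). On almost every regular network of fixed degree $d\ge3$, with nearly equal weights, the order $pR\log n/n$ is attained against all detectors at every noise level above $R\exp(-n^{1-\gamma})$. Here $\gamma\in(0,1)$ is fixed and $p$ is at most a small power of $n$. We need the condition \eqref{eq:cond} on the noise decay, which always holds for Metropolis weights.
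\item \emph{The rank condition is not robust} (Theorem \ref{thm:free}). In the same setting, detectors that ignore the range miss an error of $\exp(n^{1-\gamma})$ times the noise level, caused by one agent. This includes the detector of \cite{SM}, and it happens although the rank condition holds for almost all of the weights considered.
\end{enumerate}

Several ingredients come from earlier work. The subspace disclosed by the algorithm was studied in \cite{MM}. Testing a reconstructed initial state against a region of acceptable values is suggested in \cite{PBB}. Neighbor differences are compared with a time-varying threshold in \cite{CKM}, and running sums are used for resilient averaging in \cite{YI}. Gramians of large symmetric networks with few sensors are known to be exponentially ill-conditioned \cite{PZB}. That fact concerns one worst direction for one observer, whereas we need a single attack that all agents can explain by initial states within the range. Our main external tool for this is the local law of Huang and Yau \cite{HY}.

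Section 2 sets up the model. Section 3 describes what the algorithm discloses, and Section 4 contains the detector and the bounds on the error. Section 5 evaluates the exact interval in an example, and Section 6 concludes.

\medskip\noindent\textbf{Notations:} $\one$ is the all-one vector and $e_i$ the $i$th coordinate vector. $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual vector norms. $M^+$ is the pseudoinverse of $M$, $\Phi$ is the standard normal distribution function, and $\ii=\sqrt{-1}$. Real and imaginary parts are taken entrywise. We write $X\lesssim Y$ for $X=O(Y)$.

\section{Problem Formulation}

\subsection{Average Consensus}

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ agents. The set $\Nb_j$ consists of $j$ and its neighbors, and the matrix $C_j$ selects the coordinates in $\Nb_j$. A \emph{weight matrix} is a symmetric nonnegative matrix $A=[a_{ij}]$ with $A\one=\one$, whose off-diagonal entries are positive exactly on the edges, and whose eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ satisfy
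\[
\lambda_*=\max\{|\lambda_2|,|\lambda_n|\}<1 .
\]
Put $L=I-A$. The iteration $x(k+1)=Ax(k)$ converges to $\bar x\one$, where $\bar x=\one^\top x(0)/n$. Unless stated otherwise,
\[
x(0)\in X_R=[-R,R]^n ,
\]
and the agents know $A$ and $R$.

\subsection{Attack Models}

\emph{Malicious Attack:} An unknown set $F$ of $p$ agents adds to each update a vector $u(k)\in\R^n$ supported on $F$. The remaining agents are \emph{benign}. We call $F$ \emph{admissible} if the benign agents induce a nonempty connected graph. In our upper bounds $u$ may depend on all states and all noise. In our lower bounds it is deterministic. If the benign states converge to a common value $x_\infty$, the \emph{error} is $e=x_\infty-\bar x$.

\emph{Curious Attack:} An agent uses the messages it hears to infer the initial states of others.

\section{Privacy Protection Against Curious Attackers}

\subsection{Privacy Preserving Consensus Algorithm}

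We use the algorithm of \cite{MM} with noise level $\sigma>0$ and decay factor $\varphi\in(0,1)$. Let $v(0),v(1),\dots$ be independent standard normal vectors in $\R^n$. Set $w(0)=\sigma v(0)$ and $w(k)=\sigma(\varphi^kv(k)-\varphi^{k-1}v(k-1))$ for $k\ge1$. The broadcast values, the states and the observations of agent $j$ are
\[
z(k)=x(k)+w(k),\qquad x(k+1)=Az(k)+u(k),\qquad y_j(k)=C_jz(k).
\]
This is the system of \cite{SM}, where $\sigma=1$. Summing $z(t+1)-z(t)+Lz(t)=u(t)+w(t+1)$ over $t<k$ gives the equivalent recursion
\begin{equation}\label{eq:sum}
z(k)+L\sum_{t<k}z(t)=x(0)+\sigma\varphi^kv(k)+\sum_{t<k}u(t),\qquad k\ge0 .
\end{equation}
By the Borel--Cantelli lemma, $\varphi^kv(k)=O(\rho^k)$ almost surely for every $\rho>\varphi$. Row $j$ of \eqref{eq:sum} then shows that the private data $x_j(0)$ and $v_j(\cdot)$ of a benign agent are almost surely functions of the sequence $y_j$. So $y_j$ is all that agent $j$ knows about the run.

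\subsection{Disclosed Combinations}

For each agent $j$ define
\[
\mathcal H_j=\{\zeta\in\R^n:(L\zeta)_l=0\text{ for all }l\notin\Nb_j\},\qquad
\mathcal W_j=\mathcal H_j^\perp=\{L\psi:C_j\psi=0\}.
\]
Thus $\mathcal H_j$ consists of the functions that are harmonic outside $\Nb_j$. Agent $j$ can compute
\begin{equation}\label{eq:hat}
\hat x^j(k)=z_j(k)\one+LC_j^\top\sum_{t<k}\bigl(y_j(t)-z_j(t)\one\bigr)\in\R^n
\end{equation}
from one running sum per neighbor.

\begin{lemma}\label{lem:limit}
Let $F$ be admissible and $\varphi<\rho<1$. Almost surely, if $\|y_j(k)-z_j(k)\one\|=O(\rho^k)$ for all benign $j$, then there is a vector $U$ supported on $F$ such that, for all benign $j$,
\[
x_j(k)=\bar x+\frac{\one^\top U}{n}+O(\rho^k),\qquad \lim_{k\to\infty}\hat x^j(k)\in x(0)+U+\mathcal W_j .
\]
\end{lemma}

\begin{proof}
For benign $j$ we have $(Lz(t))_j=O(\rho^t)$, so $z_j(k)$ converges at rate $O(\rho^k)$ by \eqref{eq:sum}. The broadcasts of its neighbors have the same limit and rate. Since $F$ is admissible, the limit $x_\infty$ is common to all benign agents.

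Put $\pi_l=\sum_{t\ge0}(z_l(t)-x_\infty)$ if $l$ is benign or has a benign neighbor, and $\pi_l=0$ otherwise. Let $\tilde x=x_\infty\one+L\pi$. Letting $k\to\infty$ in row $j$ of \eqref{eq:sum} gives $\tilde x_j=x_j(0)$ for benign $j$. Hence $U=\tilde x-x(0)$ is supported on $F$, and $x_\infty=\one^\top\tilde x/n$. As $x_j(k)=z_j(k)-w_j(k)$, the first claim follows. The second follows from
\[
\tilde x-\lim_k\hat x^j(k)=L(I-C_j^\top C_j)(\pi-\pi_j\one)\in\mathcal W_j. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sim}
Consider the run with $x(0)=x$, $u(0)=U$ and $u(k)=0$ for $k\ge1$. Let $C_j\psi=0$. Agent $j$ makes the same observations in the attack-free run that starts from $x+U+L\psi$ and in which $v(0)$ is replaced by $v(0)+(A\psi-U)/\sigma$.
\end{lemma}

\begin{proof}
Let $z'$ denote the broadcasts of the second run. Then $z'(0)=z(0)+L\psi+A\psi=z(0)+\psi$, and
\[
z'(1)=Az(0)+A\psi+w(1)-(A\psi-U)=z(1).
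\]
The two sequences of broadcasts agree from then on.
\end{proof}

Applied without attackers, these lemmas say that agent $j$ recovers $\zeta^\top x(0)$ exactly when $\zeta\in\mathcal H_j$, and that initial states differing by an element of $\mathcal W_j$ give it mutually absolutely continuous observations. We therefore call $\mathcal H_j$ the space of combinations \emph{disclosed} to $j$.

\begin{definition}[Crowd Size]
The crowd size of agent $i$ is
\[
K_i=\min\{\|\zeta\|_1:\ \zeta_i=1,\ \zeta\in\mathcal H_j\text{ for some }j\ne i\}.
\]
\end{definition}

Since $\one\in\mathcal H_j$, we have $1\le K_i\le n$.

Suppose that the ball of radius $r+1$ about $i$ induces a tree. A \emph{branch} at $i$ is the set $T$ of agents at distance $1,\dots,r$ from $i$ that are reached through a given neighbor $i'$. We write $s(l)=\dist(i,l)$. If $j\ne i$, then $\Nb_j$ meets at most one branch at $i$, namely the one leading to $j$.

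\begin{theorem}\label{thm:crowd}
\begin{enumerate}
\item $K_i=1$ if and only if $\Nb_i\subseteq\Nb_j$ for some $j\ne i$.
\item Suppose that all degrees are at least $3$, all edge weights are at least $a_{\min}$, and the ball of radius $r+1$ about $i$ induces a tree. Then $K_i\ge a_{\min}r/2$.
\item On a ring with equal edge weights, $K_i=(\sqrt2-1)n+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) $K_i=1$ means that $e_i\in\mathcal H_j$ for some $j\neq i$, and the support of $Le_i$ is $\Nb_i$.

(2) Given $j\ne i$, choose a branch $T$ disjoint from $\Nb_j$. Send a unit current from $i$ into $T$, splitting it equally among the children of each agent. Let $\psi^0_i=0$, and let $\psi^0$ increase along each edge by the current divided by the weight. The current at least halves at each level, so $0\le\psi^0\le2/a_{\min}$. Also $\psi^0$ is harmonic at depths $1,\dots,r-1$. Put $\psi_l=(1-s(l)/r)\psi^0_l$ on $T$ and $\psi_l=0$ elsewhere. The cutoff changes by $1/r$ along each edge, so $|(L\psi)_l|\le2/(a_{\min}r)$ for $l\ne i$. Moreover $(L\psi)_i=-1+1/r$. For $\zeta\in\mathcal H_j$ we get
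\[
|\zeta_i|=|\zeta^\top(e_i+L\psi)|\le 2\|\zeta\|_1/(a_{\min}r).
\]

(3) Here $\zeta\in\mathcal H_j$ means that $\zeta$ is affine along the path $V\setminus\{j\}$. An affine function $f$ on $[0,1]$ attains its sup norm at an endpoint. If $f(0)=1$, the least value of $\int_0^1|f|$ is $\min_{t\ge0}(1+t^2)/(2+2t)=\sqrt2-1$. Hence $\|\zeta\|_1\ge((\sqrt2-1)n-O(1))\|\zeta\|_\infty$. This is attained up to $O(1)$, with $\zeta_i=1$, when $j$ is a neighbor of $i$.
\end{proof}

The condition in part 1 is the condition of \cite{MM} for $x_i(0)$ to be disclosed to $j$.

\section{Security Protection Against Malicious Attackers}

\subsection{Attack Detector}

\begin{definition}[Detector and False Alarm Rate]
A detector for agent $j$ is a measurable set of observation sequences, and it raises an alarm if $y_j$ belongs to this set. Its false alarm rate is the supremum over $x(0)\in X_R$ of the probability of an alarm when $u=0$.
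\end{definition}

The definition places no limit on memory, delay or computation. It does not allow agents to exchange further messages.

The vectors that agent $j$ cannot rule out from the disclosed combinations form the polyhedron
\begin{equation}\label{eq:P}
\mathcal P_j=X_R+\mathcal W_j=\{x\in\R^n:\ |\zeta^\top x|\le R\|\zeta\|_1\text{ for all }\zeta\in\mathcal H_j\}.
\end{equation}
The second equality follows from the separating hyperplane theorem.

\begin{definition}[Running-Sum Detector]
Fix $c>0$ and $\max\{\varphi,\lambda_*\}<\rho<1$. Agent $j$ raises an alarm at the first time $k$ at which
\[
r_j(k)=\max\bigl\{\|y_j(k)-z_j(k)\one\|,\ \dist(\hat x^j(k),\mathcal P_j)\bigr\}>c\rho^k .
\]
\end{definition}

The threshold has the form used in \cite{SM}. The difference lies in the residual: \eqref{eq:hat} sums over the whole past, so the noise cancels instead of having to be tolerated.

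\subsection{False Alarm Rate}

\begin{theorem}\label{thm:false}
For every $\sigma>0$ and $\alpha\in(0,1)$, the running-sum detector has false alarm rate at most $\alpha$ when $c$ is large enough.
\end{theorem}

\begin{proof}
Fix $\rho_0$ with $\max\{\varphi,\lambda_*\}<\rho_0<\rho$. When $u=0$,
\[
z(k)=A^kx(0)+\sigma\varphi^kv(k)-\sigma\sum_{t<k}\varphi^tA^{k-1-t}Lv(t).
\]
Hence $(\mathbb E\|z(k)-\bar x\one\|^2)^{1/2}=O(\rho_0^k)$, uniformly over $X_R$. By the Borel--Cantelli lemma, Lemma \ref{lem:limit} applies with $F=\emptyset$, and $\hat x^j(k)$ converges to a point of $x(0)+\mathcal W_j\subseteq\mathcal P_j$. By \eqref{eq:hat} and Minkowski's inequality, its distance to that point has root mean square $O(\rho_0^k)$. Thus $\mathbb E\,r_j(k)^2\le M\rho_0^{2k}$ with $M$ independent of $c$ and $x(0)$. As in \cite{SM}, Chebyshev's inequality and a union bound over $k$ bound the false alarm rate by $Mc^{-2}\rho^2/(\rho^2-\rho_0^2)$.
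\end{proof}

\subsection{Asymptotic Consensus and Error}

\begin{definition}[Attainable Errors]
For $x\in X_R$ and admissible $F$, let
\[
\mathcal E_F(x)=\bigl\{\one^\top U/n:\ U\text{ is supported on }F,\ \ x+U\in\mathcal P_j\text{ for all }j\notin F\bigr\}.
\]
\end{definition}

This is a closed interval containing $0$. It is bounded because $\one\in\mathcal H_j$, and its endpoints are the values of two linear programs. It does not involve $\sigma$, $\varphi$, $c$ or $\rho$.

\begin{theorem}[The Exact Undetected Error]\label{thm:exact}
Let $F$ be admissible and $x(0)=x\in X_R$.
\begin{enumerate}
\item Suppose that all benign agents use the running-sum detector. Under any attack, almost surely, either a benign agent raises an alarm, or the benign states converge to a common value at rate $O(\rho^k)$ and $e\in\mathcal E_F(x)$.
\item For every $e_0\in\mathcal E_F(x)$ there are an attack and a constant $\Theta$, both independent of $\sigma$ and $\varphi$, with the following property. The agents almost surely reach consensus with error $e_0$, and any detector of a benign agent with false alarm rate at most $\alpha$ raises an alarm with probability at most
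\[
\Phi\bigl(\Phi^{-1}(\alpha)+\Theta/\sigma\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If there is no alarm, Lemma \ref{lem:limit} applies and provides $U$ with $e=\one^\top U/n$. For benign $j$, the limit of $\hat x^j(k)$ lies in the closed set $\mathcal P_j$. This set is invariant under translation by $\mathcal W_j$, so $x+U\in\mathcal P_j$.

(2) Take a feasible $U$ with $\one^\top U/n=e_0$, and inject it at time $0$. By linearity, the agents reach consensus with error $e_0$. For each benign $j$ choose $\psi^j$ with $C_j\psi^j=0$ and $x+U+L\psi^j\in X_R$, and put $\Theta=\max_j\|A\psi^j-U\|$. The noise sequences for which agent $j$ raises an alarm in the attack-free run from $x+U+L\psi^j$ form a set of probability at most $\alpha$. By Lemma \ref{lem:sim}, the alarm probability under attack is the probability of this set after the Gaussian noise is shifted by a vector of norm at most $\Theta/\sigma$. The Neyman--Pearson lemma gives the bound.
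\end{proof}

The bound in part 2 tends to $0$ as $\alpha\to0$, and to $\alpha$ as $\sigma\to\infty$. In these two limits the running-sum detector is therefore optimal for every initial state and every admissible $F$ at once.

\begin{theorem}[Size of the Error]\label{thm:size}
Let $F$ be admissible and $x\in X_R$.
\begin{enumerate}
\item If $F=\{i\}$, then $\mathcal E_F(0)=[-K_iR/n,\,K_iR/n]$ and $\mathcal E_F(x)\subseteq[-2K_iR/n,\,2K_iR/n]$.
\item If $|F|=p$, every $e\in\mathcal E_F(x)$ satisfies
\begin{equation}\label{eq:upper}
|e|\le\frac{pR}{n}\cdot\frac{\log n+6}{1-\lambda_*}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By \eqref{eq:P}, for $x=0$ the constraints read $|U_i|\le K_iR$. For general $x$, a minimizer $\zeta$ in the definition of $K_i$ gives $|U_i|\le|\zeta^\top(x+U)|+|\zeta^\top x|\le2K_iR$.

(2) Write $x+U=x_\infty\one+L\pi$ with $\pi=L^+(x+U)$. Taking $\zeta=\one$ in \eqref{eq:P} gives $|x_\infty|\le R$. For an edge $(i,j)$ with $j$ benign, the vector $\zeta=L^+(e_i-e_j)=\sum_kA^k(e_i-e_j)$ belongs to $\mathcal H_j$. Hence
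\begin{equation}\label{eq:flow}
|\pi_i-\pi_j|\le R\|\zeta\|_1\le R\sum_{k\ge0}\min\{2,\sqrt{2n}\,\lambda_*^k\}\le R\,\frac{\log n+4}{1-\lambda_*},
\end{equation}
where the sum is split at $k=\lceil\log(n/2)/(2-2\lambda_*)\rceil$. Edges inside $F$ cancel in $\sum_{i\in F}(L\pi)_i$, so
\[
\one^\top U=\sum_{i\in F}(x_\infty-x_i)+\sum_{i\in F}\sum_{j\notin F}a_{ij}(\pi_i-\pi_j).
\]
The first sum is at most $2pR$ in absolute value, and the weights in the second add up to at most $p$.
\end{proof}

\begin{remark}
At $x=0$, an agent that merely misreports its state within the range causes an error of at most $R/n$. By Theorem \ref{thm:crowd}, an agent can exceed this exactly when its state is disclosed to no other agent. On a ring with equal weights, one agent can move the result by about $0.41R$, however large the ring is.
\end{remark}

\subsection{Detectability in Large Networks}

Theorem \ref{thm:exact} leaves open whether better detectors exist when $\alpha$ is fixed and the noise is weak. The noiseless theory suggests that they do, since for $\sigma=0$ the rank condition makes every attack detectable. We now show that on typical regular networks the order of \eqref{eq:upper} persists down to almost exponentially weak noise.

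Fix $d\ge3$, $\varepsilon\in(0,1/d]$ and $\gamma\in(0,1)$. On a $d$-regular graph, let $A_0$ have weight $\varepsilon$ on every edge. Put
\[
\tau=(d-1)^{-1/2},\qquad a=1-\varepsilon d,\qquad b=\varepsilon/\tau .
\]
Then $A_0=aI+bH_0$, where $H_0$ is $\tau$ times the adjacency matrix. We assume that
\begin{equation}\label{eq:cond}
\varphi>a-2b=1-\varepsilon\bigl(d+2\sqrt{d-1}\bigr).
\end{equation}
This holds for every $\varphi\in(0,1)$ when $\varepsilon\ge1/(d+1)$, and in particular for the Metropolis weights $\varepsilon=1/(d+1)$. We allow any weight matrix with $\|A-A_0\|\le n^{-3}$, and write $A=aI+bH$.

By \eqref{eq:cond}, we can fix a closed interval $J$ of positive length and constants $\delta\in(0,1)$ and $\varphi_1<\varphi$ with the following property. Every complex $\mu$ within distance $3\delta$ of $J$ satisfies $|\re\mu|<2$ and $|a+b\mu|\le\varphi_1$. In this subsection $n$ is large, and implied constants depend only on $d,\varepsilon,\varphi,\gamma$.

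The idea is as follows. On an infinite tree, the input $(a+b\mu)^k$ at agent $i$ has the same effect, outside one branch at $i$, as a suitable initial state on that branch. Every observer can attribute the attack to a branch that it does not hear. In a finite graph, this fictitious initial state returns along long cycles and leaves a polynomially small discrepancy. The main step, Lemma \ref{lem:key}, shows in dual form that a small change of the initial state makes the discrepancy almost exponentially small.

We first collect the published facts that we use. The \emph{tree extension} of a subgraph is obtained by attaching infinite $(d-1)$-ary trees until all degrees equal $d$. The resolvent of such a graph means that of $\tau$ times its adjacency operator.

\begin{lemma}\label{lem:cited}
Fix sufficiently small constants $0<\mathfrak r<\mathfrak a$, and put $r=\lfloor\mathfrak r\log_{d-1}n\rfloor$ and $\eta=n^{-1+\mathfrak a}$. With probability tending to one as $n\to\infty$ with $nd$ even, a uniformly random $d$-regular graph has the following properties.
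\begin{enumerate}
\item It is $d$-connected \cite{Wor}, and all eigenvalues of $H_0$ except the largest have modulus at most $2+o(1)$ \cite{Fri}.
\item Every ball of radius $4r$ contains at most one cycle, and all but $o(n)$ of these balls are trees (\cite[Lemma 2.1]{LS}, \cite[Proposition 2.1]{HY}).
\item Uniformly in $l,l'\in V$ and in $\mu$ in a fixed compact subset of $(-2,2)$, the $(l,l')$ entry of $(H_0-\mu-\ii\eta)^{-1}$ differs by $O((\log n)^{100}(n^{-\mathfrak r}+n^{-\mathfrak a/2}))$ from the same resolvent entry for the tree extension of the union of the balls of radius $r$ about $l$ and $l'$ (\cite[Theorem 4.2]{HY}, in the form of \cite[Theorem 2.4]{HMY}).
\end{enumerate}
\end{lemma}

Take $\mathfrak a\le\gamma/4$, put $\beta=\mathfrak r/3$, and fix a graph with these properties. Call an agent \emph{typical} if its ball of radius $4r$ is a tree. Branches have depth $r$.

For real $\mu=2\cos\vartheta$ within $2\delta$ of $J$, with $0<\vartheta<\pi$, let $m$ be the root of $m^2+(\mu+\ii\eta)m+1=0$ with positive imaginary part. Put $\kappa=-\tau m$. Then
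\begin{equation}\label{eq:m}
|m|<1,\qquad \im m\gtrsim1,\qquad \frac{|m|^2}{1-|m|^2}=\frac{\im m}{\eta},\qquad \kappa=\tau e^{-\ii\vartheta}+O(\eta).
\end{equation}

\begin{lemma}\label{lem:res}
For these $\mu$, the matrix $\Gamma=(H-\mu-\ii\eta)^{-1}$ has the following properties.
\begin{enumerate}
\item All its entries are $O(1)$.
\item Let $i$ be typical and let $T$ be the branch through $i'$. Up to an error $O(n^{-\beta})$, the number $\Gamma_{i'l}-\kappa\Gamma_{il}$ equals $-\kappa^{s(l)}/\tau$ for $l\in T$, and $0$ for all other $l\in V$.
\item Let $j$ be any agent and $l_0$ a neighbor of $j$. Every real vector $h$ supported on $\Nb_j\setminus\{l_0\}$ satisfies $h^\top(\im\Gamma)h\gtrsim\|h\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The resolvent of the $d$-regular tree has entries $m_d\kappa^{\dist(l,l')}$, where $m_d=m/(1-\kappa^2)$. Consider an infinite $d$-regular graph with at most one cycle in each component. Summing over lifts to the universal cover, as in \cite[Section 5]{BHY}, its resolvent has entries $m_d\sum_kN_k(l,l')\kappa^k$. Here $N_k(l,l')$ counts the non-backtracking walks of length $k$ from $l$ to $l'$. Such a walk is determined by its length and its direction around the cycle, so $N_k\le2$. The terms with $k>r$ therefore contribute $O(\tau^r)=O(n^{-\beta})$. Replacing $H_0$ by $H$ changes the resolvent by $O(n^{-3}\eta^{-2})=O(1/n)$. Lemma \ref{lem:cited} now gives
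\begin{equation}\label{eq:walk}
\Gamma_{ll'}=m_d\sum_{k\le r}N_k(l,l')\kappa^k+O(n^{-\beta}),
\end{equation}
with the walks counted in $G$. This proves (1).

For (2), formula \eqref{eq:walk} gives $\Gamma_{il}=m_d\kappa^{\dist(i,l)}+O(n^{-\beta})$, and likewise for $i'$. Both entries are $O(n^{-\beta})$ if $s(l)>r$. Otherwise $\dist(i',l)$ equals $s(l)-1$ on $T$ and $s(l)+1$ off $T$. It remains to note that $m_d(1-\kappa^2)\kappa^{s-1}=-\kappa^s/\tau$.

For (3), let $P$ be the resolvent of the tree extension of the ball of radius $r+1$ about $j$. By \eqref{eq:walk}, it suffices to prove the claim for $P$. Put $f=Ph$ and
\[
\mathcal F=h^\top(\im P)h=\eta\|f\|^2 .
\]
Call a vertex $l\ne j$ \emph{free} if deleting some edge at $l$ cuts off a tree containing neither $l$ nor $j$. Such a tree is disjoint from $\Nb_j$, so $f$ equals $\kappa^sf_l$ at depth $s$ in it. By \eqref{eq:m},
\[
\mathcal F\ge\eta|f_l|^2\sum_{s\ge1}(d-1)^{s-1}|\kappa|^{2s}=\tau^2(\im m)|f_l|^2 .
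\]
Hence $f_l=O(\sqrt{\mathcal F})$ at every free vertex.

Since $d\ge3$, every vertex other than $j$ is free, except possibly the vertex $l_*$ of the cycle nearest to $j$. Suppose that $l_*$ exists and differs from $j$, and let $l'$ be a neighbor of $l_*$ on the cycle. Then $l'\notin\Nb_j$, so $h_{l'}=0$. The resolvent equation at $l'$ expresses $f_{l_*}$ through values at free vertices. Similarly, as $h_{l_0}=0$, the equation at $l_0$ expresses $f_j$ through values at other vertices. So all entries of $f$ are $O(\sqrt{\mathcal F})$. The resolvent equations on $\Nb_j$ then give $\|h\|=O(\sqrt{\mathcal F})$.
\end{proof}

The next lemma, of Phragm\'en--Lindel\"of type, is the source of the exponential gain.

\begin{lemma}\label{lem:strip}
Let $f$ be a vector-valued function that is analytic near the rectangle $|\re\mu|\le2\delta$, $|\im\mu|\le\delta$, bounded there in norm by $M$, and real on the real axis. Suppose that, for some $Q\ge0$ and a fixed constant $K_0$,
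\[
\|f(\mu+\ii\eta)\|\le K_0\bigl(Q+\|\im f(\mu+\ii\eta)\|\bigr),\qquad -\delta\le\mu\le\delta .
\]
If $D$ is large enough and $D\eta$ is small enough in terms of $K_0$ and $\delta$, then
\[
\|f(0)\|\lesssim S,\qquad\|f(\ii\eta)-f(0)\|\lesssim D\eta S,\qquad\text{where }S=Q+Me^{-D\delta^2}.
\]
\end{lemma}

\begin{proof}
Let $f_D(\mu)=e^{-D\mu^2}f(\mu)$. Let $S_0$ be the larger of $Me^{-D\delta^2}$ and $\max_{[-2\delta,2\delta]}\|f_D\|$. The function $e^{2\ii D\delta\mu}f_D(\mu)$ has norm at most $S_0$ on the boundary of the upper half of the rectangle. By the maximum principle and reflection, $\|f_D(\mu)\|\le S_0e^{2D\delta|\im\mu|}$ on the whole rectangle.

Cauchy's estimate on discs of radius $1/D$ gives $\|f_D(\mu+\ii\eta)-f_D(\mu)\|\lesssim D\eta S_0$ for $\mu\in[-\delta,\delta]$. Since $e^{D(\mu+\ii\eta)^2-D\mu^2}=1+O(D\eta)$, it follows that
\begin{equation}\label{eq:slow}
\|e^{-D\mu^2}f(\mu+\ii\eta)-f_D(\mu)\|\lesssim D\eta S_0 .
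\end{equation}
As $f_D(\mu)$ is real, \eqref{eq:slow} and the hypothesis give $\|f_D(\mu)\|\le K_0Q+O(D\eta S_0)$ on $[-\delta,\delta]$. On the rest of $[-2\delta,2\delta]$ we have $\|f_D\|\le Me^{-D\delta^2}$. Thus $S_0\le K_0Q+Me^{-D\delta^2}+S_0/2$, so $S_0\lesssim S$. Both claims follow, the second from \eqref{eq:slow} at $\mu=0$.
\end{proof}

A \emph{linear test} of agent $j$ is a finite sequence $h=(h_k)$ of real vectors supported on $\Nb_j$. With $\lambda=a+b\mu$, we associate with it
\[
\|h\|_\varphi^2=\sum_k\varphi^{2k}\|h_k\|^2,\qquad q=\sum_kA^kh_k,\qquad Z(\mu)=\sum_k\sum_{t<k}\lambda^tA^{k-1-t}h_k .
\]
An initial state $\xi$ contributes $\xi^\top q$ to the statistic $\sum_kh_k^\top z(k)$. The input $u(t)=\lambda^te_i$ contributes $Z_i(\mu)$. Finally, define the polynomials
\[
\Psi_s(2\cos\vartheta)=\frac{\tau^{s-1}}{\varepsilon}\cdot\frac{\sin s\vartheta}{\sin\vartheta},\qquad s\ge1 .
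\]

\begin{lemma}\label{lem:key}
Let $i$ be typical, let $j\ne i$ be any agent, and let $T$ be a branch at $i$ disjoint from $\Nb_j$. For every linear test of $j$ and every $\mu\in J$,
\[
\Bigl|Z_i(\mu)-\sum_{l\in T}\Psi_{s(l)}(\mu)\,q_l\Bigr|\lesssim n^{-\beta}\|q\|_1+e^{-4n^{1-\gamma}}\|h\|_\varphi .
\]
\end{lemma}

\begin{proof}
Write $h(\mu)=\sum_k\lambda^kh_k$. Then $(A-\lambda)Z(\mu)=q-h(\mu)$. On the disc $|\lambda|\le(\varphi_1+\varphi)/2$, the Cauchy--Schwarz inequality gives $\|h(\mu)\|\lesssim\|h\|_\varphi$. Some circle centered at $0$, with radius between $\varphi_1$ and $(\varphi_1+\varphi)/2$, has distance $\gtrsim1/n$ from the spectrum of $A$. On this circle, and by the maximum principle for all $|\lambda|\le\varphi_1$,
\begin{equation}\label{eq:crude}
\|Z(\mu)\|\lesssim n(\|q\|_1+\|h\|_\varphi).
\end{equation}

Fix a neighbor $l_0$ of $j$, let $\chi(\mu)=e_{l_0}^\top h(\mu)/a_{l_0j}$, and put
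\[
\tilde h=h-\chi\,(A-\lambda)e_j,\qquad\tilde Z=Z+\chi e_j .
\]
Then $\tilde h(\mu)$ is supported on $\Nb_j\setminus\{l_0\}$, and $b(H-\mu)\tilde Z=q-\tilde h$. Let $i'$ be the root of $T$. Neither $i$ nor $i'$ equals $j$, so these two coordinates of $Z$ are unchanged. Consider the real polynomial vector
\[
f=(C_j\tilde h,\ C_j\tilde Z,\ Z_i,\ Z_{i'}).
\]

At a point $\mu+\ii\eta$ with $\mu$ within $\delta$ of $J$, we have
\begin{equation}\label{eq:ZG}
b\tilde Z=\Gamma(q-\tilde h).
\end{equation}
Lemma \ref{lem:res}(1) gives $\|f\|\lesssim\|q\|_1+\|\tilde h\|$ there. The imaginary part of \eqref{eq:ZG} gives
\[
C_j(\im\Gamma)\re\tilde h=C_j\bigl((\im\Gamma)q-(\re\Gamma)\im\tilde h-b\im\tilde Z\bigr)=O(\|q\|_1+\|\im f\|).
\]
By Lemma \ref{lem:res}(3), $\re\tilde h$ obeys the same bound. Hence $\|f\|\lesssim\|q\|_1+\|\im f\|$ at all these points.

Apply Lemma \ref{lem:strip} centered at $\mu\in J$, with $Q=\|q\|_1$, with $M$ of the order given by \eqref{eq:crude}, and with $D=n^{1-\gamma/2}$. Then $D\eta\le n^{-\gamma/4}\le n^{-\beta}$, and we obtain
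\begin{equation}\label{eq:fS}
\|f(\mu)\|\lesssim S,\qquad\|f(\mu+\ii\eta)-f(\mu)\|\lesssim n^{-\beta}S,\qquad S\lesssim\|q\|_1+e^{-4n^{1-\gamma}}\|h\|_\varphi .
\end{equation}

Now subtract $\kappa$ times row $i$ of \eqref{eq:ZG} from row $i'$, and use Lemma \ref{lem:res}(2). The vector $\tilde h$ vanishes on $T$ and has at most $d$ nonzero entries, so it contributes $O(n^{-\beta}S)$. Using \eqref{eq:fS}, \eqref{eq:m} and $b\tau=\varepsilon$, we get
\[
Z_{i'}(\mu)-\tau e^{-\ii\vartheta}Z_i(\mu)=-\frac1\varepsilon\sum_{l\in T}\tau^{s(l)}e^{-\ii s(l)\vartheta}q_l+O(n^{-\beta}S).
\]
The numbers $Z_{i'}(\mu)$, $Z_i(\mu)$ and $q_l$ are real. Taking imaginary parts and dividing by $\tau\sin\vartheta$ proves the lemma.
\end{proof}

Next we superpose the inputs $(a+b\mu)^k$ so that their total is large while the fictitious initial state stays bounded.

\begin{lemma}\label{lem:wave}
For every sufficiently large $\Lambda$ there is a signed measure $g$ on $J$, of total variation $\|g\|\le e^{O(\Lambda)}$, such that
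\[
\Bigl|\int\Psi_s\,dg\Bigr|\le1\quad\text{for all }s\ge1,\qquad\int\frac{dg(\mu)}{1-a-b\mu}\gtrsim\Lambda .
\]
\end{lemma}

\begin{proof}
Write $\mu=\omega+1/\omega$ with $|\omega|\ge1$. The set $\Omega(y)=\{\mu:\log|\omega|\le y\}$ is a filled ellipse with rightmost point $2\cosh y$. Let $y_0=\log(1/\tau)$, so that $a+2b\cosh y_0=1$. Put
\[
y_1=y_0-1/\Lambda,\qquad y_2=y_0-2/\Lambda,\qquad\Omega=\Omega(y_1),\qquad\mu_2=2\cosh y_2 .
\]
Since $\Psi_s=\varepsilon^{-1}\tau^{s-1}(\omega^s-\omega^{-s})/(\omega-\omega^{-1})$, the $\Psi_s$ are bounded on $\partial\Omega$, and hence on $\Omega$, uniformly in $s$ and $\Lambda$.

On the curve $\log|\omega|=y_0/4$, the harmonic measure of $J$ in $\Omega\setminus J$ is at least its harmonic measure in $\Omega(y_0/2)\setminus J$, which is $\gtrsim1$. Comparison with the harmonic function $y_1-\log|\omega|$ shows that its value $\nu$ at $\mu_2$ satisfies $\nu\gtrsim1/\Lambda$. Write $\|\cdot\|_J$ and $\|\cdot\|_\Omega$ for sup norms. For $f$ analytic near $\Omega$, the two-constants theorem \cite{Ran} gives
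\[
|f(\mu_2)|\le\|f\|_J^\nu\|f\|_\Omega^{1-\nu}\le\tfrac14\|f\|_\Omega+4^{1/\nu}\|f\|_J .
\]
Restrict to functions that are real on the real axis. By the Hahn--Banach theorem, evaluation at $\mu_2$ is a sum of two functionals, bounded respectively by the two terms on the right. So there is a signed measure $g$ on $J$ with
\[
\|g\|\le4^{1/\nu},\qquad\Bigl|f(\mu_2)-\int f\,dg\Bigr|\le\tfrac14\|f\|_\Omega .
\]
Taking $f=\Psi_s$ gives $\int\Psi_s\,dg=O(1)$. For $f=1/(1-a-b\mu)$ we have $\|f\|_\Omega=f(2\cosh y_1)\gtrsim\Lambda$. Convexity of $\cosh$ gives $f(\mu_2)\ge\frac12\|f\|_\Omega$, so $\int f\,dg\ge\frac14\|f\|_\Omega$. Dividing $g$ by a constant completes the proof.
\end{proof}

\begin{theorem}[Weak Noise Hides the Full Error]\label{thm:random}
Fix $d\ge3$, $\varepsilon\in(0,1/d]$, $\gamma\in(0,1)$, and $\varphi\in(0,1)$ satisfying \eqref{eq:cond}. There is $c_0>0$ such that, with probability tending to one, a uniformly random $d$-regular graph has the following property.

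For every weight matrix with $\|A-A_0\|\le n^{-3}$, every $R>0$ and every $1\le p\le n^{c_0}$, there are an admissible set $F$ of size $p$ and a deterministic attack such that, for all $x(0)\in X_{R/2}$ and all $\sigma\ge R\exp(-n^{1-\gamma})$:
\begin{enumerate}
\item the agents almost surely reach consensus, with error $e\ge c_0\,pR\log n/n$;
\item for each benign $j$, the law of the whole sequence $y_j$ is within total variation distance $\exp(-n^{1-\gamma})$ of its law in an attack-free run from some initial state in $X_R$.
\end{enumerate}
In particular, any detector with false alarm rate $\alpha$ raises an alarm with probability at most $\alpha+\exp(-n^{1-\gamma})$. For $p=1$, all but $o(n)$ agents can serve as the attacker.
\end{theorem}

\begin{proof}
\emph{The attackers.} Let $p\le n^{\beta/3}$. Choose greedily a set $F$ of $p$ typical agents at mutual distances greater than $2r+2$. This is possible because $p(d-1)^{2r+2}=o(n)$.

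Suppose that $G-F$ is disconnected, and let $V'$ be a component with at most $n/2$ agents. Each edge leaving $V'$ ends in $F$, and the branch through that edge lies in $V'$. These branches are disjoint, so at most $|V'|/(d-1)^{r-1}$ edges leave $V'$. The spectral gap in Lemma \ref{lem:cited}(1) requires $\gtrsim|V'|$ such edges, a contradiction. Hence $F$ is admissible.

\emph{The attack.} Take $g$ from Lemma \ref{lem:wave}, with $\Lambda$ a small constant multiple of $\log n$ so that $\|g\|\le n^{\beta/3}$. Let
\[
u_i(k)=\frac R8\int(a+b\mu)^k\,dg(\mu),\qquad i\in F .
\]
This input decays geometrically. So consensus is reached, with error
\[
e=\frac{pR}{8n}\int\frac{dg(\mu)}{1-a-b\mu}\gtrsim\frac{pR\log n}{n}.
\]

\emph{An explanation for each observer.} Fix a benign $j$, and let $x^u(k)=\sum_{t<k}A^{k-1-t}u(t)$ be the response to the attack. At each $i\in F$ choose a branch disjoint from $\Nb_j$. These branches are pairwise disjoint. Lemmas \ref{lem:key} and \ref{lem:wave}, together with $p\|g\|\le n^{2\beta/3}$, show that every linear test of $j$ satisfies
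\begin{equation}\label{eq:dual}
\sum_kh_k^\top x^u(k)=\frac R8\sum_{i\in F}\int Z_i\,dg\le\frac R4\|q\|_1+Re^{-3n^{1-\gamma}}\|h\|_\varphi .
\end{equation}
Consider the set of sequences $(C_jA^k\xi+\Delta(k))_{k\ge0}$ with
\begin{equation}\label{eq:small}
\|\xi\|_\infty\le\frac R4,\qquad\Bigl(\sum_k\varphi^{-2k}\|\Delta(k)\|^2\Bigr)^{1/2}\le Re^{-3n^{1-\gamma}} .
\end{equation}
It is convex and compact in the product topology. The continuous linear functionals for this topology are the linear tests, and the support function of the set is the right side of \eqref{eq:dual}. By the separation theorem, there are $\xi$ and $\Delta$ satisfying \eqref{eq:small} and
\begin{equation}\label{eq:explain}
C_jx^u(k)=C_jA^k\xi+\Delta(k)\qquad\text{for all }k\ge0 .
\end{equation}

\emph{Absorbing the remainder into the noise.} Let $z'$ be the broadcasts of the attack-free run from $x(0)+\xi$ with the same noise, and let $\tilde\Delta=C_j^\top\Delta$. By \eqref{eq:explain}, $y_j=C_j(z'+\tilde\Delta)$. By \eqref{eq:sum}, the sequence $z'+\tilde\Delta$ is itself produced by the attack-free run with initial state and noise
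\[
x(0)+\xi+L\sum_{t\ge0}\tilde\Delta(t),\qquad v(k)+\frac1{\sigma\varphi^k}\Bigl(\tilde\Delta(k)-L\sum_{t\ge k}\tilde\Delta(t)\Bigr).
\]
This initial state lies in $X_R$ by \eqref{eq:small}. By \eqref{eq:small} and Young's convolution inequality, the noise is shifted by a deterministic sequence of $\ell_2$ norm
\[
O\bigl(Re^{-3n^{1-\gamma}}/\sigma\bigr)=O\bigl(e^{-2n^{1-\gamma}}\bigr).
\]
A shift changes the law of a standard Gaussian sequence, in total variation, by at most its $\ell_2$ norm. This proves (2).
\end{proof}

\begin{remark}
On these graphs $1-\lambda_*\gtrsim1$. If each detector has false alarm rate at most $1/(4n)$, the attack escapes all of them with probability at least $1/2$. Together with \eqref{eq:upper}, this shows that the best achievable worst-case error has order $pR\log n/n$ throughout the range
\[
R\exp(-n^{1-\gamma})\le\sigma<\infty .
\]
Within this range, stronger privacy costs at most a constant factor in the final error.
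\end{remark}

\begin{remark}
Suppose that the weights and the decay factor violate \eqref{eq:cond}. The construction up to \eqref{eq:explain} can still be carried out with a larger number in place of $\varphi$. Each benign agent's observations then differ from attack-free ones by at most $Re^{-3n^{1-\gamma}}$ at every step. We do not claim the total variation bound in that case.
\end{remark}

\subsection{The Rank Condition}

Call a detector \emph{range-free} with rate $\alpha$ if its attack-free alarm probability is at most $\alpha$ for every $x(0)\in\R^n$. Every detector whose residual is decoupled from the initial state is of this kind, including that of \cite{SM}.

The rank condition of \cite{SM} for an observer $j$ and a set $F$ is strong observability. It is equivalent \cite{TSH} to the absence of $\lambda\in\mathbb C$ and nonzero $x\in\mathbb C^n$ with
\begin{equation}\label{eq:zero}
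C_jx=0,\qquad(Lx)_l=\lambda x_l\quad\text{for all }l\notin F .
\end{equation}
The genericity results of \cite{SH,PBB} do not impose symmetry on the weights, so we prove the version that we need.

\begin{lemma}\label{lem:generic}
Let $G$ be $(p+1)$-connected, where $p\ge1$. For almost every choice of symmetric edge weights, the rank condition holds for all $F$ with $1\le|F|\le p$ and all $j\notin F$.
\end{lemma}

\begin{proof}
Fix $F$ and $j$, and allow complex edge weights. Given a solution of \eqref{eq:zero}, let $E_0$ be the set of edges on whose ends $x$ takes equal values, and let $E_1=E\setminus E_0$. Let $k_0$ and $k_1$ be the numbers of components of $(V,E_0)$ and $(V,E_1)$. Then $k_0\ge2$ because $x$ is not constant, and $k_1\ge2$ because $j$ is isolated in $(V,E_1)$.

The vertex connectivity of a connected graph equals the vertical connectivity of its cycle matroid \cite{Cun}. For a partition of the edges into two parts of ranks $n-k_0<n-1$ and $n-k_1<n-1$, this gives $(n-k_0)+(n-k_1)-(n-1)\ge p$. That is,
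\[
k_0+k_1\le n+1-p .
\]

Now fix $E_0$. The vector $x$ is constant on the components of $(V,E_0)$ and vanishes on one of them. So the pairs $(\lambda,x)$, with $x$ taken up to scaling, form a family of dimension at most $k_0-1$. For each pair, the second condition in \eqref{eq:zero} is an affine system in the edge weights. Its matrix is the incidence matrix of $(V,E_1)$, with columns scaled by nonzero numbers and with the rows in $F$ deleted. Its rank is $n-|F|$ minus the number of components of $(V,E_1)$ disjoint from $F$. This is at least $n-p-(k_1-1)\ge k_0$.

The weights admitting such a solution therefore lie in an algebraic set of dimension at most $|E|-1$, whose real points have measure zero. There are finitely many choices of $F$, $j$ and $E_0$.
\end{proof}

\begin{theorem}[Range-Free Detectors]\label{thm:free}
Fix $d,\varepsilon,\gamma,\varphi$ as in Theorem \ref{thm:random}. With probability tending to one, a uniformly random $d$-regular graph has the following properties.
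\begin{enumerate}
\item Almost every weight matrix with $\|A-A_0\|\le n^{-3}$ satisfies the rank condition for every set of at most $d-1$ attackers and every benign observer.
\item For every weight matrix with $\|A-A_0\|\le n^{-3}$ and every $\sigma>0$, all but $o(n)$ agents have an attack, carried out alone, that leads to consensus with error at least $\sigma\exp(n^{1-\gamma})$. For every initial state, each range-free detector with rate $\alpha$ detects this attack with probability at most $\alpha+\exp(-n^{1-\gamma})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemmas \ref{lem:cited}(1) and \ref{lem:generic}. For part 2, apply Theorem \ref{thm:random} with $\gamma/2$ in place of $\gamma$, and with $p=1$, $x(0)=0$ and $R=\sigma\exp(n^{1-\gamma/2})$. Adding any vector to the initial states of the two runs compared there translates both laws by the same sequence. Their distance is therefore unchanged.
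\end{proof}

In particular, fix a false alarm rate and a confidence level larger than it. On these networks the confidence interval of \cite{SM} is finite for almost all of the weights considered, but its length is at least $\exp(n^{1-\gamma})$ for large $n$.

\section{Numerical Examples}

We evaluate Theorem \ref{thm:exact} on the four-agent ring of \cite{SM}:
\[
A=\begin{bmatrix}0.136&0.461&0&0.403\\0.461&0.153&0.386&0\\0&0.386&0.278&0.336\\0.403&0&0.336&0.261\end{bmatrix},\qquad x(0)=\begin{bmatrix}100\\-50\\50\\-100\end{bmatrix},\qquad F=\{3\}.
\]
Take $R=100$. The spaces $\mathcal W_1,\mathcal W_2,\mathcal W_4$ are spanned by $Le_3,Le_4,Le_2$, respectively. The conditions $x(0)+U\in\mathcal P_j$ for $j=1,2,4$ restrict $50+U_3$ to the intervals
\[
[-100,\,380.57],\qquad[-100,\,190.93],\qquad[-100,\,168.36],
\]
rounded to two decimals. Hence $\mathcal E_F(x(0))=[-37.5,\,29.59]$.

For a single attacker, $\sigma=1$ and false alarm rate at most $0.01$, the interval reported in \cite{SM} is $[-29.55,29.55]$, with confidence $0.999$. It is slightly shorter than ours. This is consistent with Theorem \ref{thm:exact}(2), whose bound is weak when $\sigma$ is small and $\alpha$ is fixed. However, noise of size $1$ hardly masks states of size $100$. For $\sigma=100$, with the threshold rescaled to keep the false alarm rate, that interval becomes about $[-2955,2955]$. The running-sum detector still gives $[-37.5,29.59]$, with probability one.

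\section{Conclusion}

For the noise-masked consensus algorithm with bounded initial states and connected benign agents, we found the exact set of undetected errors in the limit of small false alarm rate, and a detector that confines the error to this set at every noise level. The set is governed by which combinations of initial states are disclosed, and not by the amount of noise. On typical regular networks with nearly equal weights satisfying \eqref{eq:cond}, the optimal order of the error is unchanged down to almost exponentially weak noise, and detectors that ignore the range admit almost exponentially large errors. We have not determined the sharp constant in Theorem \ref{thm:random}, or whether its weak-noise bound extends to weights that are far from equal.

\end{document}
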